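\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmpt}{Assumption}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Classification of the Global Orthogonal Sections of Signed-Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signed-quadratic actuation map $f(v)=A(v\odot|v|)$, with $A\in\RR^{m\times n}$ of rank $m<n$, carries in each open orthant a foliation orthogonal to its fibers. The leaves in extremal orthants are known to be global sections. For $n=m+1$, the other leaves are known to join into global sections along layers of orthants. This work determines all global orthogonal sections for every such $A$. These are the continuous right inverses that stop no actuator on an open set of tasks and are orthogonal to the fibers wherever no actuator is stopped. A set of orthants carries such a section if and only if its sign vectors form the vertex set of a slice of the cube $[-1,1]^n$ parallel to a positive diagonal rescaling of the row space of $A$. The task space is then tiled by the normal fan of a 2-level polytope, and every 2-level polytope occurs for some $A$. If $m\ge2$, $n\ge m+2$, and the columns of $A$ are in general position, the extremal leaves are the only global orthogonal sections. Layers contain all the orthants exactly when the column matroid of $A$ is regular. Every global orthogonal section is $\frac12$-H\"older, only the extremal ones are locally Lipschitz, and none is globally Lipschitz when $n<2m$.
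\end{abstract}

\section{Introduction}
\label{sec:intro}

Resolving redundancy means choosing, for each task, one of the actuator states that produce it~\cite{JF}. On propeller-driven vehicles, each of the $n$ actuators contributes in proportion to the signed square of its speed, and the $m$-dimensional task is a linear combination of these contributions. A natural choice moves the state orthogonally to the constant-task fibers, since this produces each task rate with the least actuator rate. The rule defines a static allocation only along integral manifolds of the orthogonal distribution, as is well known for manipulators~\cite{SY}.

For redundancy $r=n-m=1$ and a null vector without zero entries, Franchi~\cite{F} integrated this distribution by a logarithmic potential. He showed that the leaves in the two extremal orthants are diffeomorphic images of the whole task space. He also arranged the $2^n$ orthants into $n+1$ layers of binomial sizes, within which the leaves join into global sections. In a later version of that paper, Franchi and Mizzoni~\cite{FM} extended the potential, the leaves, and the extremal sections to every $r$. Their results on layers, including H\"older continuity of the layer sections, concern $r=1$. Smooth right inverses without the orthogonality requirement are constructed in~\cite{FM2}.

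These results leave open which leaves outside the extremal orthants continue to global sections when $r\ge2$, and what replaces the binomial layers. We answer both questions for every allocation matrix of full row rank. The analysis uses the Euclidean metric and has no actuator bounds. It excludes right inverses that keep an actuator stopped on an open set of tasks, because the foliation is not defined there.

The contributions are the following.
\begin{enumerate}
\item \emph{Classification of the Global Sections:} The sets of orthants that carry a global orthogonal section are exactly the vertex sets of certain slices of the cube. The admissible values of the potential form an explicit linear space (Theorem~\ref{thm:main}). The extremal sections and the binomial layers of~\cite{F,FM} are the cases in which the slice is a point or, for $r=1$, a hypersimplex.

\item \emph{A Common Scaling Theorem:} Continuity imposes two conditions on sign vectors alone. We prove that they force the existence of positive actuator weights that define the slice (Theorem~\ref{thm:scaling}). This is the main step of the classification.

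\item \emph{A Converse of the Extremal Theorem:} For columns in general position, $m\ge2$, and $r\ge2$, every global orthogonal section is an extremal leaf. Continuity then implies smoothness and the absence of reversals (Theorem~\ref{thm:generic}).

\item \emph{The Exact Range of the Layer Stratification:} Every orthant lies in a layer if and only if the column matroid of $A$ is regular. A product formula then generalizes the binomial sizes (Theorem~\ref{thm:regular}).

\item \emph{Sharp Regularity:} All global orthogonal sections are $\frac12$-H\"older, with a constant that depends only on $A$. We determine which are locally Lipschitz and which are globally Lipschitz (Theorem~\ref{thm:regularity}).
\end{enumerate}

The combinatorial objects involved have their own history. The sign changes forced by continuity are Gioan's cocircuit reversals~\cite{G}. For regular matroids, the reversal classes were counted in~\cite{G} and related to lattice points of zonotopes by Backman, Baker, and Yuen~\cite{BBY}. Gioan and Yuen~\cite{GY} proved that the count fails for every non-regular oriented matroid, and Theorem~\ref{thm:regular} is a geometric counterpart of their result. Theorem~\ref{thm:scaling} concerns a single class in an arbitrary real matroid, where no unimodular representation is available. The correspondence between integral slices of the cube and compressed, or 2-level, polytopes is known; see~\cite{S,B+}.

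Section~\ref{sec:model} fixes the model. Section~\ref{sec:leaves} derives the sign conditions, and Section~\ref{sec:scaling} proves the scaling theorem. Section~\ref{sec:layers} gives the classification and its consequences. Sections~\ref{sec:summary} and~\ref{sec:conclusion} summarize and conclude.

\section{Actuation Model and Orthogonal Sections}
\label{sec:model}

\begin{defn}[Actuation Map, Orthants, and Task Cells]
Let $\cV=\RR^n$ be the kinetic space and $\cW=\RR^m$ the task space. The actuation map is
\[
f(v)=Ag(v),\qquad g(v)=v\odot|v|,
\]
where $A\in\RR^{m\times n}$ has columns $a_i$, $i\in E=\{1,\dots,n\}$. The product $\odot$, absolute values, and quotients of vectors are taken componentwise. For $\sigma\in\{\pm1\}^E$, let $\cO_\sigma$ be the open orthant with signs $\sigma$, and let $\cD_\sigma=f(\cO_\sigma)$ be its \emph{task cell}. The orthant is \emph{extremal} if $\cD_\sigma=\cW$ and \emph{transitional} otherwise.
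\end{defn}

\begin{asmpt}[Surjectivity and Redundancy]
Throughout, $\operatorname{rank}A=m\ge1$ and $r=n-m\ge1$.
\end{asmpt}

Each $\cD_\sigma=A\cO_\sigma$ is an open convex cone whose closure is generated by the vectors $\sigma_ia_i$. Let the columns of $B\in\RR^{n\times r}$ be a basis of $\ker A$, let $b_i^T$ be the rows of $B$, and put
\[
R=\operatorname{Im}A^T=\ker B^T .
\]
The Jacobian of $f$ is $J(v)=2A\diag|v|$. On the union $\cV_{\rm reg}$ of the open orthants, the logarithmic potential of~\cite{F,FM} is
\[
\Phi(v)=\sum_{i\in E}b_i\sign(v_i)\ln|v_i|\in\RR^r .
\]
The rows of $d\Phi_v=B^T(\diag|v|)^{-1}$ span $\ker J(v)$. Hence the orthogonal distribution $\Delta(v)=(\ker J(v))^\perp$ equals $\ker d\Phi_v$. Its \emph{leaves} are the sets $\{v\in\cO_\sigma:\Phi(v)=C\}$ with $C\in\RR^r$.

\begin{defn}[Global Orthogonal Section]
\label{def:section}
A \emph{global orthogonal section} is a continuous map $s:\cW\to\cV$ with $f\circ s=\mathrm{id}$ such that:
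\begin{enumerate}
\item the open set $U_s=s^{-1}(\cV_{\rm reg})$ is dense in $\cW$;
\item $s$ is differentiable on $U_s$, with $\operatorname{Im}Ds(w)\subseteq\Delta(s(w))$.
\end{enumerate}
We write $\cL(s)$ for the set of all $\sigma$ such that $s(\cW)$ meets $\cO_\sigma$.
\end{defn}

\begin{rem}[Physical Interpretation]
The first condition says that no rotor is stopped on a nonempty open set of wrenches. The second is equivalent to $Ds=J(s)^+$, the Moore--Penrose inverse. Thus $s$ is a continuous static allocation that follows the minimum-norm rate rule whenever all rotors spin. Reversals are allowed.
\end{rem}

\section{Closed Leaves and Hinge Vectors}
\label{sec:leaves}

\subsection{The Leaves up to the Orthant Boundary}

Fix $\sigma$ and $C$, and choose $c\in\RR^n$ with $B^Tc=C$. For $w\in\overline{\cD}_\sigma$, set
\begin{align*}
\cF_\sigma(w)&=\{x\in\overline{\cO}_\sigma:Ax=w\},\\
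\Psi_c(x)&=\sum_{i\in E}\bigl(|x_i|\ln|x_i|-|x_i|\bigr)-2c^Tx,
\end{align*}
with $0\ln0=0$. On $\overline{\cO}_\sigma$ the function $\Psi_c$ is continuous, strictly convex, and coercive. It therefore has a unique minimizer $x_{\sigma,C}(w)$ on $\cF_\sigma(w)$. Another choice of $c$ changes $\Psi_c$ by a constant on that set. Define
\[
s_{\sigma,C}=g^{-1}\circ x_{\sigma,C},\qquad \chi=\max_I\|A_I^{-1}\|,
\]
where $A_I$ ranges over the invertible $m\times m$ submatrices of $A$.

The second statement below is a form of Birch's theorem~\cite{Bi}. It is proved, with the same convex function, in~\cite[Theorems~3 and~4]{FM}. We include the argument because we also need the boundary values.

\begin{lem}[Closed Leaves]
\label{lem:leaf}
Let $w\in\overline{\cD}_\sigma$ and $x=x_{\sigma,C}(w)$.
\begin{enumerate}
\item The support of $x$ contains the support of every point of $\cF_\sigma(w)$. If $\supp(B\lambda)\subseteq\supp x$, then
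\begin{equation}
\label{eq:stationary}
\sum_{i\in\supp x}(B\lambda)_i\sign(x_i)\ln|x_i|=2C^T\lambda .
\end{equation}
\item If $w\in\cD_\sigma$, then $s_{\sigma,C}(w)$ is the only $v\in\cO_\sigma$ with $f(v)=w$ and $\Phi(v)=C$. On $\cD_\sigma$, the map $s_{\sigma,C}$ is smooth and tangent to $\Delta$.
\item The map $x_{\sigma,C}$ is $\chi$-Lipschitz on $\overline{\cD}_\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{1)} For $x'\in\cF_\sigma(w)$ and $t\downarrow0$,
\[
\Psi_c(x+t(x'-x))-\Psi_c(x)=t\ln t\sum_{i:\,x_i=0}|x_i'|+O(t).
\]
By minimality, the sum is zero. Equation~\eqref{eq:stationary} expresses stationarity along $\pm B\lambda$, both of which are feasible directions.

\emph{2)} Here $x$ has full support, and~\eqref{eq:stationary} reads $\Phi(g^{-1}(x))=C$. Conversely, a feasible point of full support that satisfies this equation is stationary, so it is the minimizer. The kernels of $J(v)$ and $d\Phi_v$ are complementary. The inverse function theorem applied to $(f,\Phi)$ gives smoothness, and constancy of $\Phi$ gives tangency.

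\emph{3)} On $\cD_\sigma$, put $W=\diag|x|$. Differentiation gives $A\,Dx=I$ and $B^TW^{-1}Dx=0$, so
\[
Dx=WA^T(AWA^T)^{-1}.
\]
By the Cauchy--Binet formula for weighted least squares~\cite{BT}, this is a convex combination of the matrices $A_I^{-1}$ padded with zero rows. The weights are proportional to $\det(A_I)^2\prod_{i\in I}|x_i|$. Thus $x_{\sigma,C}$ is $\chi$-Lipschitz on the convex set $\cD_\sigma$, and this restriction has a Lipschitz extension $\bar x$ to the closure.

Let $w\in\overline{\cD}_\sigma$ and $x'\in\cF_\sigma(w)$. For $t>0$, the task $w_t=w+tA\sigma$ lies in $\cD_\sigma$ and $x'+t\sigma\in\cF_\sigma(w_t)$. Hence $\Psi_c(\bar x(w_t))\le\Psi_c(x'+t\sigma)$. Letting $t\downarrow0$ shows that $\bar x(w)$ is the minimizer $x_{\sigma,C}(w)$.
\end{proof}

\subsection{Sign Conditions Imposed by Continuity}

For $P\subseteq E$, let $\sigma^P$ be $\sigma$ with the signs in $P$ reversed. Put
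\begin{align*}
S(\sigma,\tau)&=\{i\in E:\sigma_i\ne\tau_i\},\\
K_\sigma&=\{z\in R:\sigma_iz_i\ge0\text{ for all }i\in E\}.
\end{align*}

\begin{defn}[Hinge Vectors]
A nonzero vector of $R$ is \emph{elementary} if its support is inclusion-minimal among the supports of nonzero vectors of $R$. A \emph{hinge vector at $\sigma$} is an elementary vector that lies in $K_\sigma$. Supports of hinge vectors $p,q,h,\dots$ are denoted by $P,Q,H,\dots$
\end{defn}

In the setting of~\cite{F}, these supports are the pairs of actuators that stop together at a reciprocal hinge. We use three facts. The first two are standard~\cite{Ro}, and the third is immediate.
\begin{itemize}
\item[(E1)] A vector of $R$ supported inside the support of an elementary vector is a multiple of that vector.
\item[(E2)] The extreme rays of $K_\sigma$ are exactly the rays of the hinge vectors at $\sigma$. Every $z\in K_\sigma$ is thus a sum of hinge vectors supported in $\supp z$.
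\item[(E3)] If $p$ is a hinge vector at $\sigma$, then $-p$ is one at $\sigma^P$. The hinge vectors with support disjoint from $P$ are the same at $\sigma$ and at $\sigma^P$.
\end{itemize}

Consider the following conditions on a set $\cL\subseteq\{\pm1\}^E$.
\begin{itemize}
\item[(L1)] If $\sigma\in\cL$ and $p$ is a hinge vector at $\sigma$, then $\sigma^P\in\cL$.
\item[(L2)] If $\sigma,\tau\in\cL$ are distinct, some hinge vector at $\sigma$ is supported in $S(\sigma,\tau)$.
\end{itemize}

\begin{prop}[Structure of a Global Section]
\label{prop:necessary}
Let $s$ be a global orthogonal section and $\cL=\cL(s)$. Then $U_s$ is the disjoint union of the cells $\cD_\sigma$, $\sigma\in\cL$, and $\cL$ satisfies (L1) and (L2). Moreover, $s=s_{\sigma,C_\sigma}$ on $\overline{\cD}_\sigma$, for unique constants that satisfy
\begin{equation}
\label{eq:compatible}
C_\sigma-C_\tau\in\operatorname{span}\{b_i:i\in S(\sigma,\tau)\}
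\quad(\sigma,\tau\in\cL).
\end{equation}
\end{prop}

\begin{proof}
Let $U$ be a connected component of $U_s$. Then $s(U)$ lies in one orthant $\cO_\sigma$, and $\Phi\circ s$ has a constant value $C_\sigma$ on $U$. By Lemma~\ref{lem:leaf}, $s=s_{\sigma,C_\sigma}$ on $U\subseteq\cD_\sigma$. If $w\in\overline U\cap\cD_\sigma$, continuity gives $s(w)=s_{\sigma,C_\sigma}(w)\in\cO_\sigma$, so $w\in U$. Since $\cD_\sigma$ is connected, $U=\cD_\sigma$. The identity $s=s_{\sigma,C_\sigma}$ extends to the closure by continuity.

For distinct $\sigma,\tau\in\cL$, some $\eta\ne0$ separates the disjoint convex cones $\cD_\sigma$ and $\cD_\tau$. With the appropriate sign, $0\ne A^T\eta\in K_\sigma\cap(-K_\tau)$. This vector is supported in $S(\sigma,\tau)$, so (E2) gives (L2).

Next, let $p=A^T\eta$ be a hinge vector at $\sigma\in\cL$, and put $w=\sum_{i\notin P}\sigma_ia_i$. Then $\eta^Tw=0$, and Lemma~\ref{lem:leaf} gives $\sign s_i(w)=\sigma_i$ for $i\notin P$. By density, there are tasks $w'\in U_s$ arbitrarily close to $w$ with $\eta^Tw'<0$. Such a task lies outside $\cD_\sigma$. If it is close enough to $w$, then $\tau=\sign s(w')\in\cL$ satisfies $\emptyset\ne S(\sigma,\tau)\subseteq P$. By (L2) and the minimality of $P$, we get $S(\sigma,\tau)=P$. This proves (L1).

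Finally, let $\sigma,\tau\in\cL$, $S=S(\sigma,\tau)$, and $w=\sum_{i\notin S}\sigma_ia_i$. This task lies in both closed cells, so $x=g(s(w))$ lies in both closed orthants and vanishes on $S$. By Lemma~\ref{lem:leaf}, $\supp x=E\setminus S$. Applying~\eqref{eq:stationary} to $\sigma$ and to $\tau$ shows that $(C_\sigma-C_\tau)^T\lambda=0$ whenever $b_i^T\lambda=0$ for all $i\in S$. This is~\eqref{eq:compatible}.
\end{proof}

\section{Common Scaling of the Hinge Vectors}
\label{sec:scaling}

Conditions (L1) and (L2) involve only signs. We now show that they constrain the magnitudes of the hinge vectors. In this section, $E$ is any finite set, $R$ is any subspace of $\RR^E$, and $\cL$ is a nonempty set satisfying (L1) and (L2).

\subsection{Exchanges and Cycles}

Two vectors \emph{agree} if they are proportional on the intersection of their supports.

\begin{lem}[Decomposition and Exchange]
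\label{lem:exchange}
Let $\sigma\in\cL$.
\begin{enumerate}
\item For $\tau\in\cL$, the set $S(\sigma,\tau)$ is a disjoint union of supports of hinge vectors at $\sigma$.
\item Let $p,q$ be nonproportional hinge vectors at $\sigma$ with $P\cap Q\ne\emptyset$. Then the symmetric difference $P\triangle Q$ is partitioned by the supports $Z_l$ of some hinge vectors $z^l$ at $\sigma^P$. Each $Z_l$ meets both $P\setminus Q$ and $Q\setminus P$.
\item If all these $z^l$ agree with $p$, then $q$ agrees with $p$. If $q$ is scaled to equal $p$ on $P\cap Q$, then $q-p=\sum_lz^l$ after positive rescaling of the $z^l$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{1)} Choose a hinge vector by (L2), reverse its support by (L1), and repeat until $\tau$ is reached. The supports are disjoint, so all the chosen vectors are hinge vectors at $\sigma$ by (E3).

\emph{2)} Apply the first part to $\sigma^P$ and $\sigma^Q$. If $Z_l$ missed one of the two differences, it would be a proper subset of $P$ or of $Q$, contrary to minimality.

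\emph{3)} Scale $z^l$ to equal $-p$ on $Z_l\cap P$. The vector $p+\sum_lz^l$ is supported in $Q$ and equals $p$ on $P\cap Q$. By (E1), it is a positive multiple of $q$.
\end{proof}

\begin{defn}[Cycles and Gains]
A \emph{cycle} of length $k$ at $\sigma\in\cL$ is a sequence $p^1,i_1,\dots,p^k,i_k$ of hinge vectors at $\sigma$ and links $i_l\in P_l\cap P_{l+1}$, with $p^{k+1}=p^1$. Its \emph{gain} is
\[
\Lambda=\prod_{l=1}^k\frac{p^{l+1}_{i_l}}{p^l_{i_l}}>0 .
\]
The gain is unchanged by positive rescaling of the $p^l$.
\end{defn}

\subsection{Existence of the Weights}

Step~2 below shortens a cycle by an exchange. The idea is borrowed from the pivoting argument in Gerards' proof of Tutte's theorem on totally unimodular matrices~\cite{Ge}.

\begin{thm}[Common Scaling]
\label{thm:scaling}
If a nonempty set $\cL$ satisfies (L1) and (L2), there is $d\in\RR^E_{>0}$ such that
\[
d\odot(\sigma-\tau)\in R\qquad\text{for all }\sigma,\tau\in\cL .
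\]
\end{thm}

\begin{proof}
We use induction on $|E|$, the empty case being trivial. Fix $\sigma\in\cL$ and $T\subsetneq E$. Restrict to $T$ the vectors of $R$ supported in $T$ and the elements of $\cL$ that equal $\sigma$ outside $T$. Conditions (L1) and (L2) are inherited, so the theorem gives weights $d$ on $T$. For a hinge vector $p$ at $\sigma$ with $P\subseteq T$, apply (E1) to $d\odot(\sigma-\sigma^P)$. It follows that $|p|$ is proportional to $d$ on $P$. Consequently:
\begin{itemize}
\item[$(*)$] A cycle whose supports do not cover $E$ has gain one. In particular, two hinge vectors at the same element of $\cL$ agree unless their supports cover $E$.
\end{itemize}
Changing signs of coordinates preserves all hypotheses. In Steps~1 and~2 we may therefore take the base point $\sigma$ to be $(1,\dots,1)$.

\medskip
\emph{Step 1: any two hinge vectors at the same $\sigma\in\cL$ agree.}
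Suppose that $p,q\ge0$ do not. By $(*)$ and (E1), $E$ is partitioned into the nonempty sets
\[
E_0=P\cap Q,\quad E_1=P\setminus Q,\quad E_2=Q\setminus P .
\]
Apply Lemma~\ref{lem:exchange} to $p,q$. If there were two or more vectors $z^l$, each set $P\cup Z_l$ would miss a point of $E_2$. By $(*)$, each $z^l$ would agree with $-p$, and then $q$ would agree with $p$. So there is a single hinge vector $z$ at $\sigma^P$, with support $E_1\cup E_2$. It is negative on $E_1$ and positive on $E_2$, and $-z$ is a hinge vector at $\sigma^Q$. Define
\[
\zeta(i)=\frac{|z_i|}{p_i}\ \ (i\in E_1),\qquad
\zeta(i)=\frac{|z_i|}{q_i}\ \ (i\in E_2).
\]

Call a hinge vector $h$ at $\sigma$ \emph{additional} if it is proportional to neither $p$ nor $q$. Since $h\ge0$, it is not proportional to $z$ either. By (E1), its support $H$ meets each of $E_0,E_1,E_2$.

Apply Lemma~\ref{lem:exchange} to $p,h$. This gives hinge vectors $y^l$ at $\sigma^P$ whose supports $Y_l$ partition $P\triangle H$. Each $Y_l$ meets $H\setminus P=E_2\cap H$. Each $Y_l$ also avoids the nonempty set $E_0\cap H\subseteq Q$, so by minimality it is not contained in $Q$. Hence it meets $E_1$, necessarily in $E_1\setminus H$. In particular $E_1\not\subseteq H$, and symmetrically $E_2\not\subseteq H$.

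Thus neither $P\cup H$ nor $Q\cup H$ equals $E$. By $(*)$ and Lemma~\ref{lem:exchange}, we can scale $h$ and the $y^l$ so that, for some $\rho>0$,
\begin{gather*}
h=p\ \text{ on }H\cap P,\qquad h=\rho q\ \text{ on }H\cap Q,\\
h-p=\textstyle\sum_ly^l .
\end{gather*}
Then $y^l=-p$ on $Y_l\cap E_1$ and $y^l=\rho q$ on $Y_l\cap E_2$.

The supports of $y^l$ and $z$ both avoid $E_0\cap H$. By $(*)$, $z=t_ly^l$ on their intersection, for some $t_l>0$. So $\zeta=t_l$ on $Y_l\cap E_1$ and $\zeta=\rho t_l$ on $Y_l\cap E_2$. Both sets are nonempty. Taking the union over $l$ gives an equality of sets of values,
\[
\zeta(E_2\cap H)=\rho\,\zeta(E_1\setminus H).
\]
The same argument with $(q,p,h/\rho,-z)$ in place of $(p,q,h,z)$ gives
\[
\zeta(E_1\cap H)=\rho^{-1}\zeta(E_2\setminus H).
\]
Together these yield $\zeta(E_2)=\rho\,\zeta(E_1)$. Therefore $\rho=\max\zeta(E_2)/\max\zeta(E_1)$ does not depend on $h$. With this one value, $p=\rho q$ on $E_0\cap H$ for every additional $h$.

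It remains to show that the additional supports cover $E_0$. The vectors $p,q,z$ are linearly independent, since a relation $z=\alpha p+\beta q$ would make $p$ and $q$ proportional on $E_0$. The vector $p+q$ is positive on $E$, so it is interior to $K_\sigma$ in $R$. Hence $K_\sigma$ has dimension at least three, and an additional $h$ exists. For small $\varepsilon>0$, decompose $p+q-\varepsilon h\in K_\sigma$ by (E2). Rearranging gives
\[
\alpha p+\beta q=\varepsilon h+h',
\]
where $\alpha,\beta\in\RR$ and $h'$ is a possibly empty sum of additional hinge vectors. Evaluation on $H\cap E_1$ and on $H\cap E_2$ gives $\alpha,\beta>0$. The right-hand side is therefore positive on $E_0$, as required. So $p=\rho q$ on all of $E_0$, a contradiction.

\medskip
\emph{Step 2: every cycle has gain one.}
Suppose not. Among the cycles at all elements of $\cL$, take a shortest one with gain $\Lambda\ne1$. By Step~1, its length $k$ is at least three, and $\Lambda$ does not depend on the choice of links.

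Supports that are not cyclically consecutive are disjoint. Otherwise a common index would split the cycle into two shorter cycles whose gains multiply to $\Lambda$. Also, no index lies in three supports. For $k\ge4$ this follows from the previous statement. For $k=3$, using that index as every link would give $\Lambda=1$. In particular, consecutive vectors are not proportional.

Assume first that every index of $\bigcup_lP_l$ lies in exactly two supports. Scale so that $p^{l+1}=p^l$ on $P_l\cap P_{l+1}$ for $l<k$. Then $\sum_l(-1)^{l-1}p^l$ vanishes outside $P_k\cap P_1$, and on this set it equals $(\Lambda\pm1)p^k\ne0$. Since $P_k\cap P_1\subsetneq P_1$, this contradicts the minimality of $P_1$.

After relabeling, we may thus assume that
\[
N=P_1\setminus(P_2\cup P_k)\ne\emptyset .
\]
The set $N$ meets no support other than $P_1$. Scale $p^1$ and $p^3$ to coincide with $p^2$ on their overlaps with it. We claim that $p^1-p^2$ is elementary.

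By Step~1 and Lemma~\ref{lem:exchange}, each of $p^1-p^2$ and $p^3-p^2$ is a sum of hinge vectors at $\sigma^{P_2}$ with disjoint supports. Let $z$ be any summand of $p^1-p^2$ whose support meets $P_k\cap P_1$, and choose the link $i_k$ in $Z\cap P_k\cap P_1$. Then let $z'$ be the summand of $p^3-p^2$ whose support contains $i_3$. Pick $j\in Z\cap P_2$ and $j'\in Z'\cap P_2$. By (E3),
\[
z,\,j,\,-p^2,\,j',\,z',\,i_3,\,p^4,\dots,p^k,\,i_k
\]
is a cycle at $\sigma^{P_2}$. For $k=3$ the sequence ends at $i_3$. The first two factors of its gain equal one, as in the original cycle, and the others are unchanged. Its gain is therefore $\Lambda$, and by $(*)$ its supports cover $E$. This forces $N\subseteq Z$.

The summands of $p^1-p^2$ have disjoint supports and $N\ne\emptyset$. Hence exactly one of them meets $P_k\cap P_1$, and its support contains $N\cup(P_k\cap P_1)=P_1\setminus P_2$. Every summand meets $P_1\setminus P_2$, so there is no other summand. This proves the claim.

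The same reasoning applies to the cycle read backwards. Scale $p^2$ and $p^k$ to coincide with $p^1$ on their overlaps with it. Then $p^2-p^1$ and $p^k-p^1$ are hinge vectors at $\sigma^{P_1}$. For $j\in N$,
\[
p^2-p^1,\,i_2,\,p^3,\dots,p^{k-1},\,i_{k-1},\,p^k-p^1,\,j
\]
is a cycle at $\sigma^{P_1}$ of length $k-1$ and gain $\Lambda$. For $k=3$ it consists of the two differences, linked by $i_2$ and $j$. This contradicts the choice of $k$.

\medskip
\emph{Step 3: construction of $d$.}
Fix $\sigma\in\cL$ and take one hinge vector on each extreme ray of $K_\sigma$. Join two of them when their supports meet. Scale them along a spanning forest of this graph so that neighbors in the forest coincide on their overlap. By Step~2, all of them then coincide on all overlaps. So there is $d\in\RR^E_{>0}$ such that each chosen $p$ equals $d\odot\sigma$ on $P$; on indices in no support, set $d_i=1$.

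By Lemma~\ref{lem:exchange}, for every $\tau\in\cL$ the vector $d\odot(\sigma-\tau)$ is twice a sum of chosen vectors, so it lies in $R$. Taking differences gives the statement for all pairs.
\end{proof}

\section{Layers of Orthants and Classification of the Global Sections}
\label{sec:layers}

\subsection{Layers as Slices of the Cube}

We return to $R=\operatorname{Im}A^T$.

\begin{defn}[Layer]
\label{def:layer}
For $d\in\RR^n_{>0}$ and $\sigma\in\{\pm1\}^n$, let
\[
\Pi(d,\sigma)=\{u\in[-1,1]^n:\ d\odot(u-\sigma)\in R\}.
\]
If all vertices of this polytope lie in $\{\pm1\}^n$, its vertex set is called a \emph{layer}.
\end{defn}

\begin{thm}[Classification of the Global Orthogonal Sections]
\label{thm:main}
For a nonempty set $\cL\subseteq\{\pm1\}^n$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cL=\cL(s)$ for some global orthogonal section $s$;
\item[(b)] $\cL$ satisfies (L1) and (L2);
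\item[(c)] $\cL$ is a layer.
\end{enumerate}
For a layer $\cL$, the rule
\begin{equation}
\label{eq:glue}
s=s_{\sigma,C_\sigma}\ \text{ on }\overline{\cD}_\sigma\qquad(\sigma\in\cL)
\end{equation}
is a bijection from the families $(C_\sigma)_{\sigma\in\cL}$ satisfying~\eqref{eq:compatible} onto the global orthogonal sections with $\cL(s)=\cL$.
\end{thm}

\begin{proof}
Proposition~\ref{prop:necessary} gives (a)$\Rightarrow$(b). It also shows that every section has the form~\eqref{eq:glue} for a unique family satisfying~\eqref{eq:compatible}.

(b)$\Rightarrow$(c). Take $d$ from Theorem~\ref{thm:scaling} and any $\sigma\in\cL$. The polytope $\Pi=\Pi(d,\sigma)$ contains $\cL$. The elements of $\cL$ are corners of the cube, so they are vertices of $\Pi$. At $\tau\in\cL$, the cone of feasible directions of $\Pi$ is $\{-z/d:z\in K_\tau\}$. By (E2), each edge of $\Pi$ at $\tau$ has direction $-p/d$ for a hinge vector $p$ at $\tau$. By (L1), $\tau^P\in\cL$, and by (E1), $d\odot(\tau-\tau^P)$ is a positive multiple of $p$. So $\tau^P$ is the other end of this edge. The graph of a polytope is connected, and hence $\cL$ is the whole vertex set.

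(c)$\Rightarrow$(a). Let $\cL$ be the vertex set of a slice $\Pi$ with weights $d$. Let $(C_\sigma)$ be any family satisfying~\eqref{eq:compatible}, for instance a constant one. We show that~\eqref{eq:glue} defines a section.

Given $w=Ax^0$, maximize $u\mapsto(d\odot x^0)^Tu$ over $\Pi$, and let $\sigma$ be an optimal vertex. Optimality gives $z^Tx^0\ge0$ for all $z\in K_\sigma$. In other words, $\eta^Tw\ge0$ whenever $\sigma_ia_i^T\eta\ge0$ for all $i$. By Farkas' lemma, $w\in\overline{\cD}_\sigma$. Thus the closed cells cover $\cW$.

Now let $w\in\overline{\cD}_\sigma\cap\overline{\cD}_\tau$ with $\sigma,\tau\in\cL$, and put $S=S(\sigma,\tau)$. Take any $x\in\cF_\sigma(w)$ and $x'\in\cF_\tau(w)$. The vector $z=d\odot(\sigma-\tau)\in R$ is orthogonal to $x-x'\in\ker A$, so
\[
2\sum_{i\in S}d_i|x_i|=z^Tx=z^Tx'=-2\sum_{i\in S}d_i|x'_i| .
\]
Both $x$ and $x'$ therefore vanish on $S$, and $\cF_\sigma(w)=\cF_\tau(w)$. By~\eqref{eq:compatible}, we can choose $c_\sigma,c_\tau$ with $B^Tc_\sigma=C_\sigma$, $B^Tc_\tau=C_\tau$, and $c_\sigma-c_\tau$ supported in $S$. Then $\Psi_{c_\sigma}=\Psi_{c_\tau}$ on the common feasible set, and the two minimizers coincide.

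So $s$ is well defined. It is continuous on each of finitely many closed cells, hence on $\cW$. Its image meets exactly the open orthants of $\cL$, and $U_s=\bigcup_{\sigma\in\cL}\cD_\sigma$ is dense. Lemma~\ref{lem:leaf} gives smoothness and orthogonality on $U_s$.
\end{proof}

\begin{cor}[Continuation of a Leaf]
\label{cor:continuation}
A leaf in $\cO_\sigma$ is contained in the image of a global orthogonal section if and only if $\sigma$ lies in a layer. Distinct layers are disjoint, and each has at most $2^m$ elements. The set $\{\sigma\}$ is a layer if and only if $\cO_\sigma$ is extremal.
\end{cor}

\begin{proof}
Constant families satisfy~\eqref{eq:compatible}, which gives the first statement. By (L1) and Lemma~\ref{lem:exchange}, a layer consists of all sign vectors reachable from any one of its elements by reversing supports of hinge vectors. So two layers that meet are equal. A point of $\Pi(d,\sigma)$ is determined by $m$ coordinates that index independent columns of $A$, which gives the bound. Finally, a single open convex cell is dense exactly when it equals $\cW$, and in that case $s_{\sigma,C}$ is a global section.
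\end{proof}

\begin{rem}[2-Level Polytopes]
\label{rem:twolevel}
A polytope is \emph{2-level} if each facet-defining linear functional takes exactly two values on its vertices~\cite{B+}. The slice of a layer is 2-level, since each of its facets has an equation $u_i=\pm1$. The map $\eta\mapsto\sigma+(A^T\eta)/d$ identifies the slice with a polytope in $\RR^m$. Its normal cone at the vertex $\tau$ is generated by the $\tau_ia_i$, so it equals $\overline{\cD}_\tau$.

Conversely, take a full-dimensional 2-level polytope in $\RR^m$, and let $A$ have one column $a_i$ for each facet normal. Write the two values of $a_i^T\eta$ on the vertices as $\gamma_i\pm d_i$. The coordinates $u_i=(a_i^T\eta-\gamma_i)/d_i$ give the standard embedding as a slice of the cube (cf.~\cite{S}), and its vertices form a layer for $A$. Thus every 2-level polytope occurs.
\end{rem}

\subsection{Regularity of the Global Sections}

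For $r=1$, H\"older continuity and the loss of Lipschitz continuity at the hinges appear in~\cite{FM}. The next theorem holds for every $r$. It also decides when the derivative of an extremal section is bounded on the whole task space.

\begin{thm}[Sharp Regularity]
\label{thm:regularity}
Let $s$ be a global orthogonal section.
\begin{enumerate}
\item For all $w,w'\in\cW$,
\[
\|s(w)-s(w')\|^2\le2\sqrt n\,\chi\,\|w-w'\| .
\]
\item For each $w\notin U_s$ there are $\eta\ne0$ and $\kappa>0$ such that $\|s(w+t\eta)-s(w)\|\ge\kappa\sqrt t$ for all $t>0$. Hence $s$ is locally Lipschitz if and only if $\cL(s)$ is a singleton, and it is then smooth.
\item The section is globally Lipschitz if and only if $\cL(s)=\{\sigma\}$ and, for every $\eta\in\RR^m$, the columns $a_i$ with $\sigma_ia_i^T\eta\ge0$ span $\cW$. This requires $n\ge2m$, and it occurs for some $A$ with $n=2m$.
\end{enumerate}
\end{thm}

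\begin{proof}
\emph{1)} A segment in $\cW$ splits into finitely many pieces, each in one closed cell. So $g\circ s$ is $\chi$-Lipschitz by Lemma~\ref{lem:leaf}. Sum the inequality $(\alpha-\beta)^2\le2\bigl|\alpha|\alpha|-\beta|\beta|\bigr|$ over the coordinates and use $\|\cdot\|_1\le\sqrt n\|\cdot\|$.

\emph{2)} The task $w$ lies on the boundary of some $\cD_\sigma$ with $\sigma\in\cL(s)$. Choose $\eta\ne0$ with $\eta^Tw=0$ and $z=A^T\eta\in K_\sigma$. Then $s(w)$ vanishes on $\supp z$. For $v=s(w+t\eta)$,
\[
t\|\eta\|^2=\sum_iz_iv_i|v_i|\le\|z\|_\infty\|v-s(w)\|^2 .
\]
Since $\cW$ is connected, $U_s=\cW$ holds exactly when there is a single cell.

\emph{3)} By the second part we may assume $\cL(s)=\{\sigma\}$. The image of $s$ then consists of the points of $\cO_\sigma$ with
\[
|v_i|=\exp\bigl(\sigma_i(c_i+a_i^T\eta)\bigr),\qquad\eta\in\RR^m .
\]
Since $Ds=J^+$, the section is globally Lipschitz if and only if the least eigenvalue of $G(\eta)=\sum_iv_i^2a_ia_i^T$ is bounded away from zero.

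Under the spanning condition, for every $\eta$ there is an invertible $A_I$ with $|v_i|\ge e^{-\|c\|_\infty}$ for $i\in I$. The eigenvalue is then at least $e^{-2\|c\|_\infty}\chi^{-2}$. If the condition fails at $\eta$, take a unit vector $\xi$ orthogonal to all $a_i$ with $\sigma_ia_i^T\eta\ge0$. Then $\xi^TG(t\eta)\xi\to0$ as $t\to\infty$.

Finally, take $\eta$ orthogonal to no nonzero column. The condition at $\eta$ and at $-\eta$ gives two disjoint spanning sets of columns, so $n\ge2m$. For $A=[I_m\ \ {-I_m}]$, the positive orthant is extremal and satisfies the condition.
\end{proof}

In particular, for $n=m+1$ and $m\ge2$, every smooth extremal section of~\cite{F} has an unbounded derivative on $\cW$.

\subsection{Generic and Unimodular Allocation Matrices}

Write $R_T=\{z\in R:\supp z\subseteq T\}$. The two-dimensional faces of a slice give a simple obstruction.

\begin{lem}[Three Directions on a Polygon]
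\label{lem:three}
Let $\sigma$ lie in a layer. Suppose that $\dim R_T=2$ and that some $z^0\in R_T$ has sign $\sigma_i$ at every $i\in T$. Then the functionals $z\mapsto z_i$ on $R_T$, $i\in T$, fall into at most three proportionality classes.
\end{lem}

\begin{proof}
Let $\Pi=\Pi(d,\sigma)$ be the slice of the layer. Its face on which $u_i=\sigma_i$ for all $i\notin T$ lies in the plane $\{\sigma-z/d:z\in R_T\}$. For small $\varepsilon>0$, the face contains a neighborhood of $\sigma-\varepsilon z^0/d$ in that plane. So it has three affinely independent vertices. Each $u_i$, $i\in T$, is a nonconstant affine function on the plane with values $\pm1$ at these three points. Up to sign, there are only three such functions.
\end{proof}

\begin{thm}[Generic Rigidity]
\label{thm:generic}
Let $m\ge2$ and $r\ge2$, and suppose that any $m$ columns of $A$ are linearly independent. Then the global orthogonal sections are exactly the smooth maps $s_{\sigma,C}$ with $\cO_\sigma$ extremal and $C\in\RR^r$.
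\end{thm}

\begin{proof}
Suppose that $\sigma$ lies in a layer with more than one element. By (L2), there is a hinge vector $p$ at $\sigma$. General position implies that $p$ has exactly $m-1\ge1$ zero entries. Let $j$ index one of them, and put $T=P\cup\{j\}$. Then $|T|=r+2$ and $\dim R_T=2$. Any two coordinates in $T$ are independent on $R_T$, because their columns and the $m-2$ columns outside $T$ form a basis.

Choose $z\in R_T$ with $z_j=\sigma_j$. For small $\varepsilon>0$, the vector $p+\varepsilon z$ has the signs of $\sigma$ on $T$. Lemma~\ref{lem:three} gives $r+2\le3$, a contradiction. So all layers are singletons, and Theorem~\ref{thm:main} and Corollary~\ref{cor:continuation} conclude the proof.
\end{proof}

\begin{rem}[The Smallest Example]
Let $m=2$, and take four columns at the angles $0,\pi/4,\pi/2,3\pi/4$. The transitional cells are eight sectors of angle $3\pi/4$. Condition (L1) forces each sector to be followed by the one that begins where it ends. The sequence closes only after three turns around the origin, so it cannot define a single-valued section. This is the reversal class of $U_{2,4}$ described in~\cite{G}.
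\end{rem}

A matrix is \emph{totally unimodular} if all its minors lie in $\{0,\pm1\}$. A matroid is \emph{regular} if such a matrix represents it. We use the following classical results. A real-representable matroid without a $U_{2,4}$ minor is regular, and duals of regular matroids are regular. Two real full-row-rank representations of a regular matroid differ by row operations and nonzero column scalings~\cite[Chapters~2 and~6]{O}. If $M$ is totally unimodular and $k$ is an integer vector, the polytope $\{\xi\in[0,1]^n:M^T\xi=k\}$ has integer vertices~\cite{HK}.

\begin{thm}[Complete Stratification]
\label{thm:regular}
The following are equivalent:
\begin{enumerate}
\item[(a)] every sign vector lies in a layer;
\item[(b)] the column matroid of $A$ is regular;
\item[(c)] for some $d\in\RR^n_{>0}$, the space $d\odot\ker A$ has a totally unimodular basis matrix $M\in\mathbb Z^{n\times r}$.
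\end{enumerate}
In this case the layers are the nonempty level sets of $\sigma\mapsto M^T\sigma$. Their sizes are the nonzero coefficients of the Laurent polynomial
\begin{equation}
\label{eq:sizes}
\prod_{i=1}^n\bigl(1+t_1^{M_{i1}}\cdots t_r^{M_{ir}}\bigr).
\end{equation}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Suppose that there is a $U_{2,4}$ minor. It can be obtained by contracting an independent set $X$ of $m-2$ columns and then deleting columns~\cite[Section~3.3]{O}. On the plane $R'=\{z\in R:z_i=0\text{ for }i\in X\}$, four coordinates are therefore pairwise independent. Let $T$ be the set of coordinates that do not vanish identically on $R'$. Then $R_T=R'$, and some $z^0\in R'$ has support $T$. By Lemma~\ref{lem:three}, a sign vector that equals $\sign z^0$ on $T$ lies in no layer.

(b)$\Rightarrow$(c). The matrix $B^T$ represents the dual matroid, which is regular. Row operations and column scalings therefore make $B^T$ totally unimodular. The scalings can be taken positive, since negating a column preserves total unimodularity.

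(c)$\Rightarrow$(a). The condition $d\odot(u-\sigma)\in R$ reads $M^Tu=M^T\sigma$. The substitution $\xi=(u+\mathbf 1)/2$ turns $\Pi(d,\sigma)$ into $\{\xi\in[0,1]^n:M^T\xi=k\}$ with $k$ integral. Its vertices are exactly its points in $\{0,1\}^n$. This proves (a) and identifies the layers. The number of these points is the coefficient of $t^k$ in~\eqref{eq:sizes}.
\end{proof}

\begin{rem}[Minimal Redundancy]
Let $r=1$ and $b_i\ne0$ for all $i$. The weights $d_i=1/|b_i|$ give $M=\sign B$, and~\eqref{eq:sizes} is a monomial times $(1+t_1)^n$. This recovers the layers of~\cite{F} and shows that there are no others. Condition~\eqref{eq:compatible} is vacuous here, so the constants can be chosen independently in the orthants of a layer.
\end{rem}

\begin{rem}[The Symmetric Hexarotor]
Let $a_i=(1,\cos\frac{i\pi}3,\sin\frac{i\pi}3,(-1)^i)^T$ for $i=1,\dots,6$. The kernel is given by $x_{i+3}=x_i$ and $x_1+x_2+x_3=0$. So $M$ can be taken with rows $(1,0)$, $(0,1)$, $(-1,-1)$, each occurring twice. Expanding~\eqref{eq:sizes} splits the $64$ orthants into $19$ layers: one of size $10$, and six each of sizes $6$, $2$, and $1$. By Theorem~\ref{thm:generic}, after an arbitrarily small perturbation of $A$ into general position, only singleton layers exist.
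\end{rem}

\section{Summary: Global Orthogonal Sections for Every Redundancy}
\label{sec:summary}

For $A$ of rank $m<n$, the sections of Definition~\ref{def:section} have the following structure.
\begin{enumerate}
\item \emph{Parameterization:} A section is specified by a layer and by a solution of the linear conditions~\eqref{eq:compatible}.
\item \emph{Task-Space Tiling:} Its closed task cells are the normal cones at the vertices of a 2-level polytope. There are at most $2^m$ of them.
\item \emph{Regularity:} The section is smooth if that polytope is a point. Otherwise its H\"older exponent on the cell boundaries is exactly $\frac12$.
\item \emph{Dependence on the Matrix:} Every leaf continues to a global section exactly when the column matroid is regular. For columns in general position with $m,r\ge2$, no transitional leaf does.
\end{enumerate}

\section{Conclusions}
\label{sec:conclusion}

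The extremal sections and the binomial layers are instances of one construction, based on slices of the cube whose vertices are corners of the cube. Theorem~\ref{thm:main} shows that this construction gives all global orthogonal sections. For a matrix in general position with $m,r\ge2$, such a section must keep every actuator away from zero for every task. Sections with reversals then require a special allocation matrix, such as that of the symmetric hexarotor. Actuator bounds, restricted task sets, and sections that stop an actuator on an open set are not covered here.

\end{document}
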